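# A short proof of the main properties of the O-information via a leave-one-out identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the three main properties of the O-information for systems of $n\ge 3$ variables with finite alphabets: its decomposition into triple interaction informations, the characterisation of its extreme values, and the bounds that link it to the total correlation of subsystems. The decomposition is a single telescoping sum. The other two properties are read off from one identity, which writes the distance of the O-information from its lower bound as a sum of non-negative terms. The identity also improves one of the known bounds by a factor of two for subsystems of at most $n-2$ variables, and thereby corrects a tightness claim in the original work.

## I. Introduction

The parts of a complex system can depend on each other in very different ways. They may all carry the same information, or they may obey a global rule that no smaller group reveals. The *O-information* is a widely used metric for telling these two situations apart. It is the difference between the *total correlation* [2] and the *dual total correlation* [3]. It first appeared in Ref. [4], and was named and developed by Rosas, Mediano, Gastpar and Jensen [1].

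Their interpretation of this metric rests on three results, Propositions 1–3 of Ref. [1], which we treat together as the main theorem of that work:

1. Along every path in the lattice of partitions, the O-information is a sum of triple *interaction informations* [5].
2. For bits, it is maximised only by the copy and minimised only by the xor, up to relabelling of symbols.
3. Its value bounds the total correlation of every proper subsystem.

The original proofs form a chain, in which the second and third results depend on the lattice decompositions. Later studies have reused the decomposition of the O-information [6, 7]. An alternative approach expands the O-information in averaged conditional mutual informations [8, 9]. This gives its range, but does not directly address individual subsystems.

This paper shows that neither construction is needed for the second and third results. For $n\ge3$ variables with finite alphabets, both follow from one regrouping of the definition, using only the basic properties of entropy and of mutual information. The first result is proved separately in a few lines.

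Two statements of Ref. [1] need amending. The extremal distributions are unique only up to relabelling. Also, the subsystem bound for negative O-information is not always attained in the range where it is said to be tight. We prove both subsystem bounds in full and determine when they are attained.

Section II presents the identity, Section III the decomposition, and Section IV the extreme values and subsystem bounds. Section V compares the argument with earlier ones, and Section VI concludes.

## II. Fundamentals

### A. Setting

Throughout, $\mathbf X^n=(X_1,\dots,X_n)$ has $n\ge3$ components with finite alphabets, the largest of which has $q\ge2$ symbols. Logarithms are taken to base $q$. The unit is therefore the $\log|\mathcal X|$ of Ref. [1], which is one bit for binary variables. We write $\mathbf X^\gamma$ for the variables with indices in $\gamma$, and $\mathbf X_{-\gamma}$ for the remaining ones.

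The total correlation, the dual total correlation and the O-information are

$$
C(\mathbf X^\gamma)=\sum_{j\in\gamma}H(X_j)-H(\mathbf X^\gamma),\qquad
B=H(\mathbf X^n)-\sum_{j=1}^nH(X_j|\mathbf X_{-j}),
$$

$$
\Omega=C(\mathbf X^n)-B=(n-2)H(\mathbf X^n)+\sum_{j=1}^n\big[H(X_j)-H(\mathbf X_{-j})\big].\tag{1}
$$

We use the shorthands

$$
C=C(\mathbf X^n),\qquad C_{-j}=C(\mathbf X_{-j}),\qquad S_j=I(X_j;\mathbf X_{-j}).
$$

Only three textbook facts are needed [10]:

- $0\le I(X_j;V)\le I(X_j;V,W)\le H(X_j)\le1$.
- $I(X_j;V)=1$ if and only if $X_j$ is uniform on $q$ symbols and is a function of $V$.
- $C(\mathbf X^\gamma)\ge0$, with equality if and only if the variables in $\gamma$ are independent.

### B. A leave-one-out identity

By the definition of the total correlation, inserting a variable $j\notin\gamma$ into a group $\gamma$ gives the increment

$$
C(\mathbf X^{\gamma\cup\{j\}})-C(\mathbf X^\gamma)=I(X_j;\mathbf X^\gamma)\in[0,S_j]\subseteq[0,1].\tag{2}
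$$

This leads to the only lemma of the paper.

**Lemma 1.** *For any two distinct indices $a$ and $b$,*

$$
\Omega+(n-2)=C_{-a}+C_{-b}+\sum_{j\ne a,b}(1-S_j),\tag{3}
$$

*where every term on the right is non-negative. Moreover,*

$$
\Omega\le C_{-a}.\tag{4}
$$

*Proof.* Adding the definitions gives $C+B=\sum_jS_j$, and Eq. (2) gives $C-S_j=C_{-j}$. Hence

$$
\Omega=2C-\sum_{j=1}^nS_j=C_{-a}+\Big[C_{-b}-\sum_{j\ne a,b}S_j\Big],\tag{5}
$$

which is Eq. (3). Now build $\mathbf X_{-b}$ from $X_a$ by inserting the other $n-2$ variables. By Eq. (2) the bracket is at most zero, which gives Eq. (4). ∎

## III. Decomposing the O-information

The interaction information of three variables is $I(U;V;W)=I(U;V)-I(U;V|W)$, that is,

$$
\begin{aligned}
I(U;V;W)={}&H(U)+H(V)+H(W)+H(U,V,W)\\
&-H(U,V)-H(U,W)-H(V,W).
\end{aligned}\tag{6}
$$

A *path* is a sequence of partitions of $\{1,\dots,n\}$ that starts with a single cell, splits one cell in two at each step, and ends with singletons. As in Ref. [1], a step from $\pi$ to $\pi'$ has the weight

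$$
v_{\rm s}(\pi,\pi')=\big[H(\pi')-H(\pi)\big]-\big[R(\pi)-R(\pi')\big],
$$

where $H(\pi)=\sum_{\alpha\in\pi}H(\mathbf X^\alpha)$ and $R(\pi)=\sum_{\alpha\in\pi}H(\mathbf X^\alpha|\mathbf X_{-\alpha})$.

**Proposition 1.** *A step that splits a cell into $\alpha$ and $\beta$ has weight $I(\mathbf X^\alpha;\mathbf X^\beta;\mathbf X^\rho)$, where $\rho$ is the complement of $\alpha\cup\beta$. The weights along every path add up to $\Omega$.*

*Proof.* See Appendix A.

The first step has $\rho=\varnothing$ and weight zero. For example, detaching $X_n,X_{n-1},\dots,X_2$ in turn gives

$$
\Omega=\sum_{k=2}^{n-1}I(X_k;\,X_1,\dots,X_{k-1};\,X_{k+1},\dots,X_n).\tag{7}
$$

Nothing below depends on this section.

## IV. Bounding the O-information

### A. Extreme values of $\Omega$

We call $\mathbf X^n$ a *copy* if $X_1$ is uniform on $q$ symbols and every $X_j$ is a bijective function of $X_1$. We call it *Latin* if any $n-1$ of its variables are independent, are uniform on $q$ symbols, and determine the remaining one. An example of the latter is a family of $n-1$ independent uniform variables together with their sum modulo $q$.

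**Proposition 2.** *The O-information satisfies $|\Omega|\le n-2$. Furthermore:*

1. *$\Omega=n-2$ if and only if $\mathbf X^n$ is a copy.*
2. *$\Omega=2-n$ if and only if $\mathbf X^n$ is Latin. For bits, this means that $X_1,\dots,X_{n-1}$ are independent fair coins and $X_n=X_1+\dots+X_{n-1}+\epsilon \pmod 2$ for a constant $\epsilon$.*

*Proof.* See Appendix B.

For bits, these are the $n$-bit copy and the $n$-bit xor of Ref. [1], up to flipping individual variables. This freedom is unavoidable, since a flip changes no entropy.

### B. Subsystems at different scales

The same lemma links $\Omega$ to each proper subsystem.

**Proposition 3.** *If $|\gamma|=m$ with $1\le m\le n-1$, then*

$$
C(\mathbf X^\gamma)-(n-2)\;\le\;\Omega\;\le\;C(\mathbf X^\gamma)+(n-m-1).\tag{8}
$$

*If $m\le n-2$, the lower bound improves to*

$$
2\,C(\mathbf X^\gamma)-(n-2)\le\Omega.\tag{9}
$$

*Proof.* See Appendix C.

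Since $\gamma$ is arbitrary, Eq. (8) gives the two bounds of Ref. [1], with no hypothesis on the sign of $\Omega$:

$$
\min_{|\gamma|=m}C(\mathbf X^\gamma)\ge\Omega-(n-m-1),\qquad
\max_{|\gamma|=m}C(\mathbf X^\gamma)\le\Omega+(n-2).\tag{10}
$$

### C. When the bounds are attained

By Eq. (2), $C(\mathbf X^\gamma)$ always lies in $[0,m-1]$. The next result examines each of these values.

**Proposition 4.** *Let all alphabets have $q$ symbols, and fix $\gamma$ with $1\le|\gamma|=m\le n-1$ and $c\in[0,m-1]$. Among the systems with $C(\mathbf X^\gamma)=c$:*

1. *the upper bound in Eq. (8) is attained;*
2. *if $m\le n-2$, the bound in Eq. (9) is attained;*
3. *if $m=n-1$, the lower bound in Eq. (8) is attained if and only if $c\le1$.*

*Proof.* See Appendix D.

Ref. [1] describes the bounds (10) as tight when $|\Omega|\ge n-m+1$, the first for positive and the second for negative $\Omega$. Its proof checks only that they are non-trivial. In that sense the claim holds: the first bound is at least $0$ when $\Omega\ge n-m-1$, and the second is at most $m-1$ when $\Omega\le-(n-m-1)$.

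If "tight" means "attained", the two bounds behave differently. The first is attained for every $\Omega\in[n-m-1,\,n-2]$, by Proposition 4. For the second the claim is false, as the next example shows.

**Example 1.** Take $n=6$, $m=4$ and $\Omega=-3$, which lies in the stated range. Eq. (10) gives $C(\mathbf X^\gamma)\le1$. However, Eq. (9) gives $C(\mathbf X^\gamma)\le 1/2$, and Proposition 4 shows that $1/2$ is the true maximum.

## V. Relationship with earlier proofs

The ingredients of Lemma 1 are known. The formula for $C+B$ appears in Ref. [1], and the first equality of Eq. (5) in Ref. [8]. The relation $C-C_{-j}=S_j$ is used in Ref. [6], and a symmetric formula involving all the $C_{-j}$ is given in Ref. [11]. Inequality (4) is a step in Ref. [1], where it comes from a conditional dual total correlation. Our contribution is to single out *two* indices, as in Eq. (3), and to base the argument on that form. We are not aware of an earlier statement of Eq. (9).

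The original route to the extremes decomposes $C$ and $B$ over the lattice, derives Eq. (7), and bounds each interaction information. It then recovers the distribution from saturated conditional mutual informations. The subsystem bounds require two further identities and a bound for the conditional dual total correlation, as well as an auxiliary lemma. Here Lemma 1 replaces all of these. No partition, interaction information or conditional mutual information enters the proofs of Propositions 2–4. In particular, the minimisers need no separate analysis, because the vanishing of the terms of Eq. (3) is the definition of a Latin system.

Another route starts from the expansions $\Omega=\sum_k(n-2k)u_k$ and $\sum_jS_j=n\sum_ku_k$ of Ref. [8], which build on Han's work [9]. Here $u_k$ is the average mutual information of two variables given $k-1$ others. The range of $\Omega$ follows at once, and the equality cases can be extracted too. However, the expansions must be established first, and averages over subsets do not directly give Propositions 1 and 3.

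For Proposition 1 the gain is modest. The telescoping idea is that of Ref. [1], and we apply it once, to $H+R$, instead of separately to $H$ and $R$.

The extremal families are also familiar. Maximisers of the total correlation are studied in Ref. [12]. Latin systems are uniform distributions on maximum distance separable codes of distance two, and such codes are known to maximise related measures [13]. The first construction in Appendix D is a naive Bayes model, for which equality in Eq. (4) is noted in Ref. [7].

## VI. Conclusion

For $n\ge3$ variables with finite alphabets, the main properties of the O-information follow from two short calculations. One telescoping sum gives all the path decompositions. One regrouping of $2C-\sum_jS_j$ gives the range, the extremal distributions and the subsystem bounds. It also shows that the correlation within a group that omits at least two variables counts twice against synergy.

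## Appendix A: Proof of Proposition 1

Write $h(\alpha)=H(\mathbf X^\alpha)$, and denote unions by juxtaposition. The weight $v_{\rm s}$ is the increment of

$$
\Phi(\pi)=H(\pi)+R(\pi)=\sum_{\alpha\in\pi}\big[H(\mathbf X^n)+H(\mathbf X^\alpha)-H(\mathbf X_{-\alpha})\big].
$$

Splitting the cell $\alpha\beta$ changes $\Phi$ by

$$
h(\alpha\beta\rho)+[h(\alpha)-h(\beta\rho)]+[h(\beta)-h(\alpha\rho)]-[h(\alpha\beta)-h(\rho)],
$$

which is $I(\mathbf X^\alpha;\mathbf X^\beta;\mathbf X^\rho)$ by Eq. (6). Every path starts at $\Phi=2H(\mathbf X^n)$ and, by Eq. (1), ends at $\Phi=2H(\mathbf X^n)+\Omega$. ∎

## Appendix B: Proof of Proposition 2

*Maximum.* By Eqs. (4) and (2), $\Omega\le C_{-a}\le n-2$, because $C_{-a}$ is a sum of $n-2$ increments. If $\Omega=n-2$, every increment equals $1$, for every $a$ and every order of insertion. Since $n\ge3$, the first increment can be any $I(X_i;X_j)$ with $i\ne j$, so $\mathbf X^n$ is a copy. Conversely, a copy has $C=n-1$ and all $S_j=1$, so $\Omega=n-2$ by Eq. (5).

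*Minimum.* By Eq. (3), $\Omega\ge2-n$. Since $a,b$ are arbitrary and $n\ge3$, equality holds if and only if $C_{-j}=0$ and $S_j=1$ for all $j$. This says exactly that $\mathbf X^n$ is Latin.

*Bits.* In a binary Latin system $X_n=f(X_1,\dots,X_{n-1})$, and all inputs are equally likely. Flipping one input must flip $f$, since otherwise the other variables would not determine that input. Hence $f$ is the parity plus the constant $f(0,\dots,0)$. Conversely, every such system is Latin. ∎

## Appendix C: Proof of Proposition 3

Choose $a\notin\gamma$. Enlarging $\mathbf X^\gamma$ to $\mathbf X_{-a}$ takes $n-m-1$ insertions, so Eq. (2) gives

$$
C(\mathbf X^\gamma)\le C_{-a}\le C(\mathbf X^\gamma)+(n-m-1).
$$

Combining this with Eqs. (3) and (4) gives Eq. (8). If $m\le n-2$, choose $b\notin\gamma$ as well. Then also $C_{-b}\ge C(\mathbf X^\gamma)$, and Eq. (3) gives Eq. (9). ∎

## Appendix D: Proof of Proposition 4

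Take $\gamma=\{1,\dots,m\}$ and add modulo $q$. By continuity, a variable on $q$ symbols can have any entropy in $[0,1]$. In each case we compute $\Omega=2C-\sum_jS_j$.

For the first two statements, choose $t\in[0,1]$ with $(m-1)t=c$. Let $X_m$ be uniform, and set $X_j=X_m+Z_j$ for $j<m$. Here the $Z_j$ have entropy $1-t$ and are independent of each other and of $X_m$. All the $X_j$ are then uniform, and $C(\mathbf X^\gamma)=c$.

1. Set $X_{m+1}=\dots=X_n=X_m$. Then $C=c+n-m$, while $S_j=t$ for $j<m$ and $S_j=1$ for $j\ge m$. Hence $\Omega=c+n-m-1$.

2. Let $X_{m+1},\dots,X_{n-1}$ be new independent uniform variables, and set $X_n=X_1+\dots+X_{n-1}$. This sum is uniform because $m\le n-2$. Then $C=c+1$ and all $S_j=1$, so $\Omega=2c-(n-2)$.

3. Suppose that $\Omega=c-(n-2)$. Eq. (3) with $a=n$ and $b=1$ forces $C_{-1}=0$, so $c\le C=S_1\le1$. Conversely, given $c\le1$, take $X_2,\dots,X_n$ independent, with $H(X_n)=1-c$ and the others uniform, and let $X_1$ be their sum. Then $C=1$, $S_n=1-c$ and $S_j=1$ for $j<n$. Hence $C(\mathbf X^\gamma)=C-S_n=c$ and $\Omega=c-(n-2)$. ∎
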